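# Tropical Roots of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification of ReLU networks with tropical rational maps requires integer weights. Clearing denominators makes rational weights integral, but replaces the function by one of its tropical powers. We study the cost of undoing this step. For every number $H\ge3$ of hidden layers, we construct a function $\nu$ on $\mathbb R^d$ such that $2\nu$ has an integer network of width $O(d)$, while $\nu$ has integer networks of the same depth, but only of width $2^{\Omega(d)}$. At the depth where integer networks become universal, the worst-case cost for a network of width $n$ is $n^{\Theta(dH)}$. If depth is unrestricted but tropical division is forbidden, a square root can again be exponentially expensive. If both restrictions are lifted, every root can be extracted at polynomial cost.

## 1. Introduction

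Much of what is known about the expressive power of ReLU networks comes from the polyhedral geometry of the functions they compute (Montúfar et al., 2014; Telgarsky, 2016; Arora et al., 2018). Zhang, Naitzat and Lim (2018), henceforth ZNL, put this geometry into algebraic form. Their Theorem 5.4 identifies networks with integer weights and tropical rational functions. Their Theorem 6.3 bounds the number of linear regions by $O(n^{dH})$, for $d$ inputs and $H$ hidden layers of width $n$.

The weights must be integers because they become exponents. ZNL regard this as harmless, since one can clear denominators, and for a classifier it is. As a function, however, the network changes from $\nu$ to a multiple $q\nu$, which is the tropical power $\nu^{\odot q}$. If $\nu$ has integer slopes, their theorem supplies an integer network for $\nu$ itself. It does not compare the size of that network with the size of the original.

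Later work has shown that integrality can cost *depth*. Haase, Hertrich and Loho (2023) proved that the maximum of $m$ numbers needs $\lceil\log_2m\rceil$ hidden layers with integer weights, and pointed out that their argument does not apply to twice the maximum. Averkov, Hojny and Merkert (2025) obtained similar bounds for restricted denominators. Bakaev et al. (2025) showed that rational weights do save layers, and Cheng (2026) studies which multiples of the maximum have integer networks with two hidden layers. These results concern whether an integer network of a given depth exists. We know of no earlier separation between the *sizes* of integer and rational networks when both exist.

Our goal is to find out how far the equivalence of ZNL can be made efficient. For ordinary polynomials of moderate degree in characteristic zero, a small circuit for $f^q$ yields a small circuit for $f$ (Kaltofen, 1989). We will show that:

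> *a tropical square root can be exponentially expensive if the depth may not grow, or if tropical division is forbidden; without these restrictions its cost is polynomial.*

Sections 2 and 3 fix notation and state the two results on maxima that we use. Section 4 treats fixed depth and Section 5 treats arbitrary depth. All results concern exact representation. The proofs are in Section B of the supplement.

## 2. Tropical algebra

We write $x\oplus y=\max\{x,y\}$, $x\odot y=x+y$ and $x^{\odot q}=qx$. We allow negative exponents, so a *tropical monomial* is an affine function with integer slopes and a real constant term. A *tropical polynomial* is a maximum of finitely many monomials. A *tropical rational function* is a difference, or tropical quotient, of two tropical polynomials. Equivalently, it is a continuous piecewise linear function with integer slopes (ZNL, Proposition 5.5).

The *Newton polytope* $\Delta(f)$ of a tropical polynomial is the convex hull of the slopes of its monomials. It is a lattice polytope, depends only on the function $f$, and satisfies
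$$\Delta(f\oplus g)=\operatorname{Conv}(\Delta(f)\cup\Delta(g)),\qquad \Delta(f\odot g)=\Delta(f)+\Delta(g),\qquad \Delta(f^{\odot a})=a\Delta(f).$$

**Definition 2.1.** A *division-free circuit* starts from arbitrary tropical monomials and applies binary gates $\oplus$ and $\odot$ and powers with integer exponents $a\ge2$.

These are the operations with which ZNL build the numerator and denominator of a network (Proposition 5.1 and Lemma 6.2 there).

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $B$ is its open unit ball, and $C$ denotes absolute constants.

## 3. Neural networks

An *integer network* is a feedforward network that satisfies the assumptions of ZNL:

- (a) its weights are integers;
- (b) its biases are real;
- (c) each hidden node applies $z\mapsto\max\{z,t\}$ with $t\in\mathbb R\cup\{-\infty\}$.

The output layer is linear, as in their Theorem 6.3. There is no bound on the size of the weights. The *width* is the largest number of nodes in a hidden layer.

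**Definition 3.1.** For a tropical rational function $\nu$, let $w_H(\nu)$ be the least width of an integer network with $H$ hidden layers that computes $\nu$, or $\infty$ if there is none. Let $\underline w_H(\nu)\le w_H(\nu)$ be the same quantity for networks that need only agree with $\nu$ on $B$.

Identity nodes give $w_{H+1}\le w_H$, and parallel networks give $w_H(\nu\pm\nu')\le w_H(\nu)+w_H(\nu')$. *Rescaling* $\nu$ to $\eta\nu(x/\eta)$, with $\eta>0$, changes only biases and thresholds. If $\nu$ has a network with rational weights, $H$ hidden layers and width $n$, then $w_H(q\nu)\le n$ for some positive integer $q$.

Put $M_k(t)=\max\{0,t_1,\dots,t_k\}$. A binary tree computes $M_{2^h-1}$ with $h$ hidden layers and width $O(2^h)$. One further term is too many.

**Theorem 3.2 (Haase–Hertrich–Loho).** *No ReLU network with integer weights and $h$ hidden layers computes $M_{2^h}$.*

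**Theorem 3.3 (Bakaev–Brunck–Hertrich–Stade–Yehudayoff).** *We have $w_2(2M_4)<\infty$. For $m\ge4$, the maximum of $m$ numbers has a ReLU network with rational weights and $\lceil\log_3(m-2)\rceil+1$ hidden layers.*

The identity behind the first assertion is reproduced in Section A of the supplement.

## 4. Tropical roots at fixed depth

**Question.** *If $w_H(\nu)$ is finite, how much larger than $w_H(q\nu)$ can it be?*

With one hidden layer, essentially nothing is lost.

**Proposition 4.1.** *Every tropical rational function satisfies $w_1(\nu)\le w_1(q\nu)+1$ for all $q\ge1$.*

### 4.1. Folding onto scattered points

Suppose a network with $h+1$ hidden layers looks like $M_{2^h}$ near some point. By Theorem 3.2 it has no layer to spare, so a hyperplane of its first layer must pass through that point. We will create exponentially many such points, placed so that each hyperplane contains only a small fraction of them.

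**Lemma 4.2.** *Let $d,n\ge2$ and $r\ge1$. There are maps $u,b:\mathbb R^d\to\mathbb R^d$ with the following properties.*

1. *The map $(u,b,\|u\|)$ has an integer network with $r$ hidden layers and width at most $Cdn$.*
2. *For all $x$, the vector $b(x)$ has positive entries and $\|b(x)\|\le\frac12$.*
3. *The set $\{\|u\|<1\}$ is a disjoint union of $n^{rd}$ balls $B_\sigma=o_\sigma+B$. On $B_\sigma$, the map $b$ is a constant $b_\sigma$, and $u(x)=D_\sigma(x-o_\sigma)$ for a diagonal matrix $D_\sigma$ of signs.*
4. *No hyperplane contains more than $2^d$ of the points $p_\sigma=o_\sigma+D_\sigma b_\sigma$.*

The map $u$ is the folding of Montúfar et al. (2014). The offsets $b$ destroy the alignment of its grid.

**Proposition 4.3.** *Let $h,r\ge1$, $n\ge2$ and $d\ge2^h$. There is a tropical rational function $\nu$ on $\mathbb R^d$, vanishing outside $B$, such that*
$$(n^r/2)^d\le\underline w_{h+1}(\nu)\le w_{h+1}(\nu)\le Cd\,n^{rd},$$
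*and, for all positive integers $c$ and $q$,*
$$w_{r+c}(q\nu)\le\max\{Cdn,\ 2w_c(qM_{2^h})\}.$$

The next lemma moves such an example to greater depth.

**Lemma 4.4.** *Let $d,n\ge2$, and let $\nu$ be a tropical rational function on $\mathbb R^d$ that vanishes outside $B$. There is another such function $\nu'$ satisfying, for all $H,q\ge1$,*

1. $w_{H+1}(q\nu')\le\max\{Cdn,\ w_H(q\nu)\}$;
2. $w_H(\nu')\le n^d\,w_H(\nu)$;
3. $\underline w_{H+1}(\nu')\ge\min\{(n/2)^d,\ \underline w_H(\nu)\}$.

Removing a layer by passing to a region where it is affine is a known device (Safran, Reichman and Valiant, 2024; Safran, 2026a), and Safran (2026b) proves an exponential depth hierarchy for real weights. Bounds on exact representation with real weights cannot distinguish $\nu$ from $2\nu$. Here that distinction comes from Theorem 3.2.

### 4.2. The cost of a square root

**Theorem 4.5 (Square roots at fixed depth).** *For all $H\ge3$, $d\ge4$ and $n\ge3$, there is a tropical rational function $\nu$ on $\mathbb R^d$ with*
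$$w_H(2\nu)\le Cdn\qquad\text{and}\qquad(n/2)^d\le w_H(\nu)\le Cd\,n^d.$$

Taking $n=4$, we see that half-integer weights in the output layer alone can reduce the width from at least $2^d$ to $O(d)$. Every odd multiple of $\nu$ is also hard, since $\nu=q\nu-\frac{q-1}2(2\nu)$.

The example can be made convex. Proposition 5.1 of ZNL writes $2\nu=F-G$, where the tropical polynomial $G$ is an integer combination of the inputs and hidden nodes. Then $\nu+G=\frac12(F+G)$ is a tropical polynomial that obeys the same bounds up to an additive $O(dn)$.

Write $H_0=\lceil\log_2(d+1)\rceil$. With $H_0$ hidden layers, integer networks compute every tropical rational function on $\mathbb R^d$ (Wang and Sun, 2005; Arora et al., 2018; see also Theorem 4.7 below). From this depth on, existence is never an obstacle. The gap in width persists, even if the integer network is given extra layers.

**Theorem 4.6.** *For all sufficiently large $d$ and every $H\ge H_0$, there are a tropical rational function $\nu$ on $\mathbb R^d$ and an integer $q\ge1$ with $w_H(q\nu)\le Cd$ and*
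$$2^d\le w_{H'}(\nu)<\infty\qquad\text{for all }H\le H'\le H+0.36\log_2d.$$

### 4.3. Comparison with the number of linear regions

For fixed $d$ and $H\ge H_0$, the bound $O(n^{dH})$ of ZNL on linear regions also bounds the cost of a root. At depth $H_0$ its exponent is optimal up to an absolute factor.

**Theorem 4.7.** *Fix $d\ge4$ and $H\ge1$.*

1. *If $\nu$ is a tropical rational function on $\mathbb R^d$ and $w_H(q\nu)\le n$, then $w_{H_0}(\nu)=O(n^{dH})$, uniformly in $\nu$ and $q$.*
2. *Let $H=H_0$ and $c=\lceil\log_3(2^{H-1}-1)\rceil+1$. For all large $n$ there are $\nu$ and $q$ with $w_H(q\nu)\le n$ and $w_H(\nu)=\Omega(n^{d(H-c)})$. Here $H-c\ge\max\{1,\,0.36H-2\}$.*

Cheng (2026) quotes a recent theorem that two hidden layers with rational weights suffice for every continuous piecewise linear function with rational data. None of our numbered results depends on it. Substituting it for Theorem 3.3 in our proofs replaces $0.36$ in Theorem 4.6 by any constant below $1$, with $C$ depending on that constant. It also gives $c=2$ in Theorem 4.7, so that the worst-case exponent lies between $d(H-2)$ and $dH$.

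## 5. Tropical roots at arbitrary depth

### 5.1. Without division

Consider the lattice triangles
$$A_0=\operatorname{Conv}\{(0,0),(1,0),(1,2)\},\qquad A_2=\operatorname{Conv}\{(0,0),(3,0),(1,2)\}.$$
Neither can be halved in the lattice, but their average is a lattice polygon:
$$A_1:=\tfrac12(A_0+A_2)=\operatorname{Conv}\{(0,0),(2,0),(2,1),(1,2)\}.$$
Let $a_i$ be the support function of $A_i$. Given a cubic graph $(V,E)$, take variables $z_v\in\mathbb R$ for $v\in V$ and $x_e\in\mathbb R^2$ for $e\in E$. Define the tropical polynomial
$$f=\max_{\sigma\in\{0,1\}^V}\Big\{\sum_{v\in V}\sigma_vz_v+\sum_{e=vw\in E}a_{\sigma_v+\sigma_w}(x_e)\Big\}\tag{1}$$
in $d=4|V|$ variables. Since $2a_{i+j}=a_{2i}+a_{2j}$ for $i,j\in\{0,1\}$, its tropical square factors:
$$2f=\sum_{v\in V}\max\Big\{\sum_{e\ni v}a_0(x_e),\ \ 2z_v+\sum_{e\ni v}a_2(x_e)\Big\}.\tag{2}$$

**Theorem 5.1 (Square roots without division).** *For a family of cubic expanders, $2f$ has a division-free circuit with $O(d)$ gates, while the smallest division-free circuit for $f$ has $2^{\Theta(d)}$ gates.*

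Thus the real exponents that ZNL set aside after their Proposition 5.6 can give exponential savings, even when the final result has integer exponents. Hertrich and Stargalla (2026) prove lower bounds for tropical circuits with such scalar multiplication gates. Theorem 5.1 shows that a single one of these gates can make a circuit exponentially smaller. The analogous statement for division gates is due to Fomin, Grigoriev and Koshevoy (2016). Our proof adapts the decomposition method for monotone circuits (Jerrum and Snir, 1982; Jukna, 2023) to lattice polytopes.

### 5.2. With division

Some restriction on depth or on division is necessary for these lower bounds.

**Theorem 5.2 (Roots in unrestricted networks).** *Let $\nu$ be a tropical rational function and $q\ge2$. If $q\nu$ has an integer network with $s$ nodes, inputs included, then $\nu$ has an integer network with at most $(s+\log_2q)^C$ nodes.*

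The bound does not depend on the magnitudes of the weights or on the real biases.

## 6. Conclusion

Among unrestricted networks, the integrality assumption of ZNL costs only a polynomial in the size of the network and the bit length of the denominator. It can cost an exponential at every fixed number $H\ge3$ of hidden layers, and at any depth without division. With one hidden layer it costs at most one node. We have not determined the cost for exactly two hidden layers. Nor do we know the least increase in depth that permits polynomial size, although Theorem 4.6 shows that it is at least logarithmic in $d$.

# Supplementary Material

## A. Twice the maximum of five numbers

The following identity is due to Bakaev et al. (2025). Put
$$Q=\max\{x_1+x_2,\ x_3+x_4,\ 2x_5\},\qquad R_{ij}=\max\{Q,\ x_i+x_j\},$$
$$P_1=\max\big\{\max\{2x_5,\,x_1+x_2\},\ \max\{x_1,x_3\}+\max\{x_1,x_4\}\big\}.$$
Obtain $P_2$ from $P_1$ by exchanging $x_1$ and $x_2$. Obtain $P_3,P_4$ from $P_1,P_2$ by exchanging $(x_1,x_2)$ and $(x_3,x_4)$. Each of these functions has an integer network with two hidden layers, and
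$$2\max\{x_1,\dots,x_5\}=P_1+P_2+P_3+P_4+Q-R_{13}-R_{14}-R_{23}-R_{24}.$$
To check this, assume by symmetry that $x_1\ge x_2$ and $x_1\ge x_3\ge x_4$. Then $P_1$ equals the left side, while $P_2=R_{23}$, $P_3=R_{13}$, $P_4=R_{14}$ and $Q=R_{24}$.

## B. Proofs

### B.1. Proof of Proposition 4.1

Suppose $w_1(q\nu)=n$. Collecting nodes with the same hyperplane, we write $\nu$ as an affine function plus real multiples of at most $n$ ReLUs with distinct hyperplanes. Across each hyperplane the gradient of $\nu$ jumps by a constant vector, which is integral because $\nu$ has integer slopes. Hence each ReLU term has the form $\pm\max\{0,\ell\}$ with $\ell$ a tropical monomial. The affine remainder then has integer slopes and needs one identity node. ∎

### B.2. Proof of Lemma 4.2

*The folding.* Put $T_l=4n^{r-l}$ for $0\le l\le r$. For $l\ge1$, let $\varphi_l(y)=\operatorname{dist}(y,2T_l\mathbb Z)$ on $[0,T_{l-1}]$, extended continuously by constants. It maps each interval $[iT_l,(i+1)T_l]$, $0\le i<n$, isometrically onto $[0,T_l]$. Applying these functions coordinatewise, set
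$$y^{(0)}=x,\qquad y^{(l)}=\varphi_l(y^{(l-1)}),\qquad u=y^{(r)}-(2,\dots,2).$$

The composition $\varphi_r\circ\dots\circ\varphi_1$ maps each interval $[4a,4a+4]\subseteq[0,T_0]$, $a\in\mathbb Z$, isometrically onto $[0,4]$. Outside $[0,T_0]$ its values lie in $\{0,4\}$. So $\{\|u\|<1\}$ consists of the unit balls around the $n^{rd}$ points of $(4\mathbb Z+2)^d\cap[0,T_0]^d$, and $u$ has the stated form on each.

On such a ball, every $y^{(l-1)}_j$ stays at distance more than $1$ from $4\mathbb Z$. The digit $\sigma_{lj}=\lfloor y_j^{(l-1)}/T_l\rfloor$ is therefore constant. The array $\sigma\in\{0,\dots,n-1\}^{r\times d}$ determines the ball, and we use it as the label.

*The offsets.* For $1\le l\le r$, $1\le j\le d$ and $0\le i<n$, take $\beta_{l,j,i}\in\mathbb Q^d$ with positive entries and norm less than $1/(2rd)$. Choose $\delta\in(0,1]$ so that all these vectors lie in $\delta\mathbb Z^d$. Define
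$$\psi_{lj}(y)=\beta_{l,j,0}+\sum_{i=1}^{n-1}\frac{\beta_{l,j,i}-\beta_{l,j,i-1}}{\delta}\,\min\{\delta,\max\{0,y-iT_l\}\},\qquad b(x)=\sum_{l,j}\psi_{lj}\big(y_j^{(l-1)}\big).$$
Every value of $\psi_{lj}$ is a convex combination of the $\beta_{l,j,i}$, which gives property 2. On $B_\sigma$ we have $b=b_\sigma:=\sum_{l,j}\beta_{l,j,\sigma_{lj}}$, which completes property 3.

The univariate functions $\varphi_l$, $\psi_{lj}$ and $|\varphi_r-2|$ have integer slopes and $O(n)$ breakpoints. Layer $l$ thus needs $O(n)$ nodes per coordinate, together with $d$ identity nodes that carry the partial sum for $b$. This gives property 1.

*General position.* Let $\chi_\sigma\in\{0,1\}^{rdn}$ indicate the triples $(l,j,\sigma_{lj})$. If $\chi_{\sigma_0},\dots,\chi_{\sigma_d}$ are linearly independent, then the linear map $\beta\mapsto(b_{\sigma_0},\dots,b_{\sigma_d})$ is onto. The determinant that tests affine independence of $p_{\sigma_0},\dots,p_{\sigma_d}$ is then a nonzero polynomial in $\beta$. Choose $\beta$ outside the zero sets of these finitely many polynomials.

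For any hyperplane, the vectors $\chi_\sigma$ of the points $p_\sigma$ on it now span a space of dimension at most $d$. Such a space projects injectively onto some set of at most $d$ coordinates, so it contains at most $2^d$ zero-one vectors. This gives property 4. ∎

### B.3. Proof of Proposition 4.3

Let $k=2^h$. With the maps of Lemma 4.2, put
$$t_i=u_i-b_i\quad(1\le i<k),\qquad t_k=\sum_{j=1}^db_j-\|u\|,$$
$$\nu=M_k(t_1,\dots,t_k)-M_k(t_1,\dots,t_{k-1},0)=\max\{0,\ t_k-M_{k-1}(t_1,\dots,t_{k-1})\}.$$
The first expression gives the bound on $w_{r+c}(q\nu)$.

*Upper bound.* By the second expression, $\nu$ vanishes unless $\|u\|<\|b\|\le\frac12$. Write $v^\sigma=D_\sigma(x-p_\sigma)$. Then
$$\nu(x)=\sum_\sigma\max\big\{0,\ \|b_\sigma\|-\|x-o_\sigma\|-M_{k-1}(v^\sigma_1,\dots,v^\sigma_{k-1})\big\},$$
because the summand with label $\sigma$ equals $\nu$ on $B_\sigma$ and vanishes elsewhere. Each summand has an integer network with $h+1$ hidden layers and width $O(d)$. Hence $w_{h+1}(\nu)\le Cd\,n^{rd}$.

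*Lower bound.* Suppose an integer network with $h+1$ hidden layers and width less than $n^{rd}/2^d$ agrees with $\nu$ on all the balls $B_\sigma$. Each node of its first layer is locally affine away from one hyperplane. By property 4, some $p_\sigma$ lies on none of these hyperplanes. Near $p_\sigma$ the first layer is affine with integer linear part, and can be absorbed into the second. So $\nu$ agrees near $p_\sigma$ with an integer network that has $h$ hidden layers.

In the coordinates $v=v^\sigma$ we have $u=b_\sigma+v$. Since $b_\sigma$ has positive entries, for small $v$ we get $t_i=v_i$ for $i<k$, and $t_k=-\sum_jv_j$. Make the integer substitution
$$v_i=\tau_i\ \ (i<k),\qquad v_k=-(\tau_1+\dots+\tau_k),\qquad v_j=0\ \ (j>k),$$
and add in parallel the binary tree for $M_{k-1}(\tau_1,\dots,\tau_{k-1})$. The result has $h$ hidden layers and agrees with $M_k(\tau)$ near $0$.

Now take one-sided directional derivatives at $0$. Each activation becomes zero, the identity or a ReLU, the biases disappear, and the weights are unchanged. The identity is a difference of two ReLUs. Since $M_k$ is positively homogeneous, we obtain an integer ReLU network with $h$ hidden layers that computes $M_k$ everywhere. This contradicts Theorem 3.2.

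Finally, rescale $\nu$ so that all the balls lie in $B$. ∎

### B.4. Proof of Lemma 4.4

Apply Lemma 4.2 with $r=1$. Any $2^d+1$ of the points $p_\sigma$ include $d+1$ affinely independent ones. Hence, for some $\eta\in(0,\frac12)$, no hyperplane meets more than $2^d$ of the balls $p_\sigma+\eta B\subseteq B_\sigma$.

Put $\nu_\eta(x)=\eta\nu(x/\eta)$ and $\nu'=\nu_\eta\circ(u-b)$. This gives assertion 1.

If $\|u(x)-b(x)\|<\eta$, then $\|u(x)\|<1$, so $x$ lies in some $B_\sigma$. On that ball $u-b=D_\sigma(x-p_\sigma)$. Therefore
$$\nu'(x)=\sum_\sigma\nu_\eta\big(D_\sigma(x-p_\sigma)\big),$$
which gives assertion 2.

Consider an integer network with $H+1$ hidden layers and width less than $(n/2)^d$ that agrees with $\nu'$ on all the balls $p_\sigma+\eta B$. The hyperplanes of its first layer miss one of these $n^d$ balls. Absorbing the first layer on that ball gives a network with $H$ hidden layers and no greater width. After a translation, sign changes and rescaling, it agrees with $\nu$ on $B$. Its width is thus at least $\underline w_H(\nu)$. Rescaling $\nu'$ so that all the balls lie in $B$ gives assertion 3. ∎

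### B.5. Proofs of Theorems 4.5 and 4.6

For Theorem 4.5, apply Proposition 4.3 with $h=c=q=2$ and $r=1$. Since $w_2(2M_4)$ is an absolute constant, this settles $H=3$. For larger $H$, apply Lemma 4.4 a total of $H-3$ times. Assertion 1, with $q=1$ and $q=2$, preserves both upper bounds. Assertion 3 preserves the lower bound.

For Theorem 4.6, let $h=\lfloor\log_2d\rfloor=H_0-1$. Since $\log_32<0.631$, Theorem 3.3 provides a fixed rational network for the maximum of some number $m$ of inputs, with fewer than $0.635\log_2m$ hidden layers. An $m$-ary tree of copies computes $M_{2^h}$ with width $O(d)$ and $c\le0.635\log_2d+O(1)$ hidden layers. So $w_c(qM_{2^h})=O(d)$ for some $q$, and $h-c\ge0.36\log_2d$ for large $d$.

Apply Proposition 4.3 with $r=1$ and $n=4$, and then Lemma 4.4 a total of $H-1-c\ge0$ times. The resulting function satisfies
$$w_H(q\nu)\le Cd,\qquad w_{H_0}(\nu)<\infty,\qquad w_{H+h-c}(\nu)\ge2^d.$$
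The theorem follows because $w_{H'}$ is nonincreasing in $H'$. ∎

### B.6. Proof of Theorem 4.7

For assertion 2, put $h=H-1\ge2$. Since $2^h-1\le3^{h-1}$, we have $c\le h$. Also $c\le h\log_32+2$. These give the stated bound on $H-c$. By Theorem 3.3, $w_c(qM_{2^h})$ is finite for some $q$. Apply Proposition 4.3 with $r=H-c$, and with $\lfloor n/(Cd)\rfloor$ in place of $n$.

We now prove assertion 1.

*Reduction to polynomials.* Proposition 5.1 of ZNL gives tropical polynomials with $q\nu=F-G$. Their recurrence can be written as $G^{(l+1)}=(A_++A_-)G^{(l)}+A_-\nu^{(l)}$, where $\nu^{(l)}$ is the output of layer $l$. So $F$ and $G$ are affine wherever all hidden nodes are. Put
$$g=G+\sum_j\max\{0,x_j\},\qquad f=\nu+g=\frac{F+(q-1)G}{q}+\sum_j\max\{0,x_j\}.$$
Both are convex with integer slopes, and both have $d$-dimensional Newton polytopes. Since $\nu=f-g$, it suffices to construct networks for them. We treat $f$; the argument for $g$ is the same.

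*Counting flags.* A *flag* is a chain of faces of dimensions $0,\dots,d$. In an arrangement of hyperplanes, a flag is determined by an ordered $d$-tuple of hyperplanes and $d$ signs. By barycentric subdivision, a simplex cut by $n$ hyperplanes can therefore be dissected into $O(n^d)$ simplices.

Take a simplex $S$ whose interior contains all vertices of the linear regions of $f$. Cut it by the coordinate hyperplanes, and then by the nodes of each layer in turn, dissecting into simplices after each step. We obtain $O(n^{dH})$ simplices, each lying in one linear region of $f$.

If a polytope is dissected into simplices, each of its flags has the same affine hulls as a flag of one of the simplices. This follows by induction on the dimension, because each facet is dissected by facets of the simplices. Applying it to the intersections of the linear regions with $S$, we find that the regions have $O(n^{dH})$ flags in total.

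The dual subdivision of $\Delta(f)$ has the same number of flags (Maclagan and Sturmfels, 2015, Proposition 3.1.6). Order its vertices, and triangulate each face recursively by coning from its first vertex. This uses no new vertices and at most one $d$-simplex per flag, so it has $O(n^{dH})$ simplices in all.

*Inclusion–exclusion.* This step uses the valuation property of support functions, as in Bakaev et al. (2025). For a simplex $\tau$ of the triangulation, let $f_\tau$ be the maximum of the monomials of $f$ at its vertices. Summing over the closed simplices not contained in the boundary, we have the standard identity
$$\mathbf 1_{\Delta(f)}=\sum_\tau(-1)^{d-\dim\tau}\,\mathbf 1_\tau.$$
Fix $x$. Interpolating the values of the monomials at $x$ gives a concave function on $\Delta(f)$ that is affine on every $\tau$. Its maximum is $f(x)$, and its maximum on $\tau$ is $f_\tau(x)$. Restrict the identity to the convex set where this function is at least $\lambda$, and take Euler characteristics:
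$$\mathbf 1[f(x)\ge\lambda]=\sum_\tau(-1)^{d-\dim\tau}\,\mathbf 1[f_\tau(x)\ge\lambda].$$
For very negative $\lambda$, this says that the signs sum to $1$. Integrating upward from such a $\lambda$ gives $f=\sum_\tau(-1)^{d-\dim\tau}f_\tau$. Each $f_\tau$ is a maximum of at most $d+1$ monomials, so it has an integer network with $H_0$ hidden layers and width $O(d)$. ∎

### B.7. Proof of Theorem 5.1

Let $N=|V|$. There are $\kappa>0$ and arbitrarily large cubic graphs in which at least $\kappa N$ edges leave every set $W$ with $N/3\le|W|\le2N/3$ (Bollobás, 1988). Fix such a graph. The two upper bounds follow from (1) and (2).

The vertices of $P=\Delta(f)$ are the points $(\sigma,(p_e)_{e\in E})$, where $\sigma\in\{0,1\}^V$ and $p_{vw}$ is a vertex of $A_{\sigma_v+\sigma_w}$. We name the coordinates of $P$ after the corresponding variables. Call $(X,Y,W)$ a *split* if:

- $X$ and $Y$ are lattice polytopes with $X+Y\subseteq P$;
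- $W\subseteq V$ and $N/3\le|W|\le2N/3$;
- $z_v$ is constant on $Y$ for $v\in W$, and constant on $X$ for $v\notin W$.

*Step 1: a circuit with $s$ gates gives at most $2s$ splits whose sums $X+Y$ cover the vertices of $P$.*

Let $P_g$ be the Newton polytope at a gate or input $g$. Let $W_g$ be the set of $v$ for which $z_v$ is nonconstant on $P_g$. Let $Y_g$ be the convex hull of the lattice vectors $y$ with $y+P_g\subseteq P$. Since $0\le z_v\le1$ on $P$, each $z_v$ with $v\in W_g$ is constant on $Y_g$.

Say that $g$ *carries* a vertex $p$ of $P$ if $p\in y+P_g\subseteq P$ for some lattice vector $y$. In that case $p-y$ is a vertex of $P_g$. The output carries $p$ and has $W_g=V$. Choose an earliest $g$ that carries $p$ and has $|W_g|>2N/3$.

This $g$ is not an input. Nor is it a power gate, because its extent in each direction $z_v$ would then be a multiple of the exponent and at most $1$, hence zero. Two cases remain.

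- If $g$ is a $\odot$-gate, both children carry $p$, and $W_g$ is the union of their sets. So some child $g'$ has $N/3<|W_{g'}|\le2N/3$. Take the split $(P_{g'},Y_{g'},W_{g'})$.
- If $g$ is a $\oplus$-gate, then $p-y\in P_{g'}$ for some child $g'$. This child carries $p$, so $|W_{g'}|\le2N/3$. Take $(P_{g'},Y_g,W)$, where $W$ is a fixed set of size $\lfloor2N/3\rfloor$ with $W_{g'}\subseteq W\subseteq W_g$.

In both cases $p\in X+Y$, and the split depends only on the pair $(g,g')$.

*Step 2: a split excludes a local pattern on every edge that leaves $W$.*

Let $e=vw$ with $v\in W$ and $w\notin W$. Let $\pi_e$ be the projection onto $(z_v,z_w,x_e)$. It maps $P$ onto
$$\Gamma=\operatorname{Conv}\bigcup_{i,j\in\{0,1\}}\{(i,j)\}\times A_{i+j}.$$
We claim that $\pi_eX+\pi_eY\ne\Gamma$. Suppose equality holds. Let $X_0,X_1$ be the faces of $\pi_eX$ that minimize and maximize $z_v$, projected onto the $x_e$-plane. Define $Y_0,Y_1$ likewise from $\pi_eY$ and $z_w$. Taking the faces of $\Gamma$ in the four directions $\pm z_v\pm z_w$ gives
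$$X_i+Y_j=A_{i+j}\qquad(i,j\in\{0,1\}).$$

Since $Y_1$ is a Minkowski summand of $A_2$, its rightmost face is a point. From $X_0+Y_1=A_1$, the rightmost edge of $X_0$ therefore has length $1$, which is half the length of that of $A_0$. But $X_0$ is a summand of the triangle $A_0$, so it is a translate of a dilate of $A_0$. Its bottom edge thus has length $\frac12$, which is impossible for a lattice polygon.

This proves the claim. Hence $\pi_e(X+Y)$ misses some vertex $\gamma_e$ of $\Gamma$.

*Step 3: each split covers few vertices.*

Choose a random vertex $p$ of $P$ by taking $\sigma$ uniformly, and then each $p_e$ uniformly and independently. The projection $\pi_e(p)$ equals any given vertex of $\Gamma$ with probability at least $1/16$. The projections for the edges of a matching are independent. The edges leaving $W$ contain a matching of size at least $\kappa N/5$. By Step 2,
$$\Pr[p\in X+Y]\le(15/16)^{\kappa N/5}.$$
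Step 1 now gives $2s\ge(16/15)^{\kappa N/5}$. ∎

### B.8. Proof of Theorem 5.2

Here "polynomial" means polynomial in $s$ and $\log q$. It suffices to compute $\nu$ with polynomially many maxima, minima and integer linear combinations with real constants. Identity nodes then arrange the computation into layers at polynomial cost.

*Step 1: linear relations.* Let $z_1,z_2,\dots$ list the inputs and the hidden preactivations in order, each shifted by its threshold if that is finite. Write $z_a^\pm=\max\{0,\pm z_a\}$. Each hidden $z_a$, and the output $q\nu$, is an integer combination of earlier quantities $z_b^\pm$ plus a real constant $\beta$.

Let $\xi=\xi(x)\in\mathbb R_{\ge0}^p$, with $p=O(s)$, list all the $z_a^\pm$ and all the numbers $|\beta|/q$. The equations of the network take the form
$$R\xi=0,\qquad\gamma\xi=q\nu,$$
for an integer matrix $R$ and an integer row vector $\gamma$. Their columns at the constant entries of $\xi$ are divisible by $q$.

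We claim that for every $x$ there is an integer row vector $\lambda$ with
$$(\gamma+\lambda R)_i\equiv0\pmod q\qquad\text{whenever }\xi_i(x)>0.\tag{3}$$
The point $x$ lies in the closure of an open polyhedron $O$ on which every $z_a$ is affine and does not change sign. For each $a$, discard one of the two entries $z_a^\pm$ that vanishes on $O$. It also vanishes at $x$. On the remaining entries the equations $R\xi=0$ are triangular with pivots $\pm1$. An integer $\lambda$ therefore eliminates all hidden nodes from $\gamma$. The coefficients left on the inputs are, up to sign, the slopes of $q\nu$ on $O$. They are divisible by $q$, which proves (3).

*Step 2: an integer recurrence.* Let $i_1,\dots,i_J$ be any ordering of the indices with $\xi_i>0$. For a row vector $\rho$, write $[\rho]_j=\sum_{t\le j}\rho_{i_t}\xi_{i_t}$.

Let $\Lambda_j$ be the lattice of integer vectors $g$ with $(gR)_{i_t}\equiv0\pmod q$ for all $t\le j$. It contains $q$ times every integer vector, so its Hermite basis $(g_{j,a})_{a\ge1}$ has entries in $[0,q]$. By (3), there is $\lambda_j$ with entries in $[0,q)$ such that $(\gamma+\lambda_jR)_{i_t}\equiv0\pmod q$ for all $t\le j$.

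Both $g_{j,a}$ and $\lambda_j-\lambda_{j-1}$ lie in $\Lambda_{j-1}$. So there are integers $U_{ab}$, depending on $j$, with
$$g_{j,a}=\sum_{b\ge1}U_{ab}\,g_{j-1,b},\qquad\lambda_j-\lambda_{j-1}=\sum_{b\ge1}U_{0b}\,g_{j-1,b}.$$
All these data can be computed deterministically in polynomial time from $i_1,\dots,i_j$ and the residues of $R$ and $\gamma$ modulo $q$ (Kannan and Bachem, 1979).

Put $E_{j,a}=[g_{j,a}R]_j/q$ for $a\ge1$, and $E_{j,0}=[\gamma+\lambda_jR]_j/q$. These vanish for $j=0$, and $E_{J,0}=\nu(x)$. They satisfy recurrences with integer coefficients:
$$\begin{aligned}E_{j,a}&=\sum_{b\ge1}U_{ab}E_{j-1,b}+\frac{(g_{j,a}R)_{i_j}}q\,\xi_{i_j}\qquad(a\ge1),\\E_{j,0}-E_{j-1,0}&=\sum_{b\ge1}U_{0b}E_{j-1,b}+\frac{(\gamma+\lambda_jR)_{i_j}}q\,\xi_{i_j}.\end{aligned}\tag{4}$$
Moreover, $R\xi=0$ expresses $E_{j-1,b}$, for $b\ge1$, in terms of the entries not yet used. Hence
$$|E_{j-1,b}|\le K\max_{t\ge j}\xi_{i_t},\tag{5}$$
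for an integer $K$ independent of $x$ and of the ordering.

Write each entry of $R$ and $\gamma$ as its residue plus a multiple of $q$. Each right side of (4) then becomes a sum of polynomially many products $\alpha Z$ of the following kind:

- $\alpha$ is an integer computed from $i_1,\dots,i_j$ by a Boolean circuit of polynomial size;
- $Z$ is either some $E_{j-1,b}$ with $b\ge1$, or a fixed integer multiple of some $\xi_i$. In the latter case $\alpha=0$ unless $i=i_j$.

*Step 3: evaluating the recurrence when the entries are well separated.* For $0\le k\le p^2$, put $\zeta_i=4^{ki}\xi_i$. Call $k$ *good at $x$* if any two positive entries of $\zeta$ differ by a factor of at least $2$. Each pair of indices spoils at most one $k$, so every $x$ has a good $k$.

Fix $k$. We construct a network $\nu_k$ that equals $\nu$ wherever $k$ is good. Sort the entries of $\zeta$ as $\mu_1\ge\dots\ge\mu_p$ with $O(p^2)$ maxima and minima, and use the corresponding ordering in Step 2.

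The network has stages $j=1,\dots,p$. In stage $j$, a bit $\epsilon$ is represented by the number $\epsilon\mu_j$. Suppose that $k$ is good and $\mu_j>0$. For $t\le j$, the bit $\mathbf 1[i_t=i]$ is represented by
$$\max\{0,\ \mu_j-2|\zeta_i-\mu_t|\},$$
because $|\zeta_i-\mu_t|\ge\mu_t/2\ge\mu_j/2$ when $i\ne i_t$. The operations OR, AND and NOT become $\max$, $\min$ and $y\mapsto\mu_j-y$. We thus obtain representations of the binary digits of the positive and negative parts of each coefficient $\alpha$.

By (5) and the inequality $\xi_{i_t}\le\mu_t$, we can enlarge $K$ so that $|Z|\le K\mu_j$ whenever $\alpha\ne0$. For each digit $\epsilon$ we then have
$$\epsilon Z=\max\{-K\epsilon\mu_j,\ \min\{Z,\ K\epsilon\mu_j\}\}.$$
Summing these with signed powers of two evaluates (4).

If $\mu_j=0$, all represented bits and all these products vanish, so the stage leaves the running value of $E_{j,0}$ unchanged. Its final value $\nu_k$ therefore equals $\nu(x)$ whenever $k$ is good at $x$.

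*Step 4: selecting a correct value.* For every $k$ we have $\nu_k-q|\nu_k-\nu|\le\nu$, with equality where $k$ is good. Therefore
$$\nu=\max_{0\le k\le p^2}\big\{\nu_k-|q\nu_k-q\nu|\big\}$$
on all of $\mathbb R^d$. The given network supplies $q\nu$, so the right side is computed by an integer network of polynomial size. ∎
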